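# Removing Persistent Phase Jumps from Gradient Networks of Three or More Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule kept by pulse-coupled oscillators is unaffected by lost pulses if, in steady state, no pulse causes a phase jump. Gao and Wang obtained such a steady state for evenly spaced phases in an all-to-all network of known size. We show that jumps can be removed much more generally. Take any smooth odd coupling function and finitely many linearly stable equilibria of its gradient flow, on connected undirected graphs with at least three nodes. For every $\delta>0$ we construct one smooth, order-preserving, arbitrarily weak phase response function under which each of these equilibria is exactly jump-free, is exponentially stable, and keeps its basin up to measure $\delta$. In particular, given $M$ and $\delta$, one such function brings every connected undirected network of $3$ to $M$ oscillators to a collision-free, jump-free schedule, with probability at least $1-\delta$ over uniform initial phases. We prove that this fails if a two-node network is included or the size is unbounded. For $M\ge5$, it also fails with $\delta=0$ for linearly stable designs in the weak-coupling limit. The construction gives no explicit bound on the convergence time.

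## I. Introduction

Pulse-coupled oscillators (PCOs) entered the literature as models of pacemaker cells and fireflies [2], [3]. Engineers also use them for the opposite of synchronization: nodes that push their firing times apart obtain a schedule for a shared channel without a coordinator [4], [5].

Such a schedule can be maintained in two ways. In *weak desynchronization* the firings are evenly spaced, but the pulses keep moving the phases, so a lost pulse disturbs the schedule [4], [5], [6]. In *phase desynchronization* the phases themselves are evenly spaced and the jumps die out. The same distinction applies to any phase-locked pattern on any graph. Either the responses to different neighbors merely balance, or each one is zero.

Gao and Wang [1] gave a phase response function that preserves the firing order and achieves phase desynchronization from all distinct initial phases. Ferrante and Wang [7] and Anglea and Wang [8] treat further classes of such functions. All of these functions contain the network size $N$, and the proofs assume all-to-all coupling. DESYNC and its accelerated versions do not need $N$, but they use the recorded firing times of other nodes [4], [9]. The scheme in [10] accommodates changing membership and symmetric circulant graphs.

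This paper asks how much is really lost by forbidding persistent jumps, when an oscillator stores only its phase and responds through a fixed order-preserving function. Making a pattern jump-free is easy, since it only requires zeros of the response function at the right places. The difficulty is global. An order-preserving jump cannot cross such a zero, so each new zero can block trajectories on their way to the pattern.

We prove that, for gradient dynamics on connected undirected graphs with at least three nodes, an arbitrarily small part of the basin need be lost (Theorem 1). This yields one response function for all such graphs of bounded size (Theorem 2). Theorems 3 and 4 show where the improvement stops.

Several ingredients are known. Averaging of weak pulses is standard [11]. Odd coupling functions give gradient flows and even ones give divergence-free flows [12]. Coupling functions that vanish on prescribed sets are studied in [13]. Dither is a classical remedy for nonlinearities such as static friction [14], and Lemma 2 adapts the self-stress argument for tensegrity frameworks [15]. The new step is to let neighboring oscillators supply the dither through the response function itself, and to control its effect through volume preservation.

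## II. PCO based jump-free phase locking

### A. PCO model

Phases are measured in cycles and lie in $\mathbb T=\mathbb R/\mathbb Z$. We place $N$ identical oscillators on the vertices of a simple undirected graph $\Gamma$, and write $i\sim j$ for adjacency. They interact as follows.

1. Every phase $\phi_i$ grows at unit speed.
2. An oscillator that reaches phase $1$ fires and restarts from $0$.
3. Each of its neighbors immediately moves from its phase $x$ to $f(x)=x+F(x)$. Simultaneous pulses are applied one after another.

**Definition 1.** The phase response function $F$ is *order-preserving* if $f$ is a strictly increasing map of $(0,1)$ into itself.

This is the property behind the invariance of the firing order in [1, Theorem 2]. Every smooth $1$-periodic $F$ with $F(0)=0$ and $|F'|<1$ has it.

The variables $\theta_i(t)=\phi_i(t)-t$ are constant between pulses. A pulse of oscillator $j$ acts on them by
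$$\theta_i^+=\theta_i+F(\theta_i-\theta_j),\qquad i\sim j. \tag{1}$$

We write $\lambda$ for Lebesgue measure on $\mathbb T^N$, $|\cdot|$ for the Euclidean norm, and $\|x\|$ for the distance from $x$ to the nearest integer. Each edge $e=\{i,j\}$ gets an arbitrary orientation. We put $d_e(\theta)=\theta_i-\theta_j$, for points and for vectors. The vector $v_e$ has ones in positions $i,j$ and zeros elsewhere, so $d_e(v_e)=0$.

### B. Jump-free phase locking

A *pattern* is a point $\Theta\in\mathbb T^N$, considered up to a common rotation. Let $D(\theta)$ be the distance from $\theta$ to the circle $\{\Theta+s\mathbf 1\}$. Near that circle we write $\theta=\Theta+s\mathbf 1+u$ with $u\perp\mathbf 1$, so that $D=|u|$. Stability of a pattern and convergence to it refer to $D$.

**Definition 2.** A pattern $\Theta$ is *jump-free* for $F$ if $F(\Theta_i-\Theta_j)=0$ whenever $i\sim j$.

For a smooth function $g$ on $\mathbb T$, define the vector field
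$$X_g(\theta)_i=\sum_{j\sim i}g(\theta_i-\theta_j). \tag{2}$$
For odd $g$ this is a gradient field. The attractive and repulsive Kuramoto models are examples. A *sink* of $g$ on $\Gamma$ is a pattern at which $X_g$ vanishes and its Jacobian is negative definite on $\mathbf 1^\perp$. The individual terms of (2) need not vanish there.

**Theorem 1.** *Let $g$ be a smooth odd function on $\mathbb T$. Consider a finite list of pairs $(\Gamma,\Theta)$, where $\Gamma$ is a connected undirected graph with at least three vertices and $\Theta$ is a sink of $g$ on $\Gamma$. For every $\delta>0$ there are a smooth function $G$ on $\mathbb T$ with $G(0)=0$ and an $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, the response function $F=\varepsilon G$ is order-preserving, and for every pair in the list:*

1. *$\Theta$ is jump-free for $F$;*
2. *$\Theta$ is linearly stable for $X_G$ and locally exponentially stable for the PCO network;*
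3. *the PCO network converges to $\Theta$ from every point in the basin of $\Theta$ under $X_g$, apart from a set of measure at most $\delta$.*

The function has the form
$$G=p+J-\psi_\nu. \tag{3}$$
Let $R\subset\mathbb T$ consist of $0$, $1/2$ and all differences $\Theta_i-\Theta_j$ with $i\sim j$ that occur in the list. This set is finite and $R=-R$. Let $R^w$ denote its closed $w$-neighborhood.

The term $p$ is an odd trigonometric polynomial that approximates $g$ and equals $g$ on $R$. The *dither* $J$ is even, large and rapidly oscillating, and it vanishes on some $R^w$.

The *notch* $\psi_\nu$ creates the zeros. For small $\nu$, choose a smooth $\beta_\nu:\mathbb R\to[0,1]$ that is supported in $[-\nu^3,\nu]$ and equals $1$ on $[-\nu^3/2,\nu/2]$. Set
$$\psi_\nu(r+z)=g(r)\,\beta_\nu\big(z\operatorname{sgn}g(r)\big),\qquad r\in R,\ |z|\le\nu, \tag{4}$$
and $\psi_\nu=0$ elsewhere. Then $\psi_\nu$ is smooth and odd, $|\psi_\nu|\le\max|g|$, and $G=0$ on $R$.

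Informally, a notch acts like static friction. However narrow it is, it can stop an edge whose phase difference arrives slowly. The dither on an edge moves both endpoints equally, so it leaves that edge's difference alone but shakes the adjacent edges. This shaking carries them through their notches at high speed while causing almost no net displacement. An adjacent edge requires a third oscillator.

## III. Convergence properties of the proposed response function

We need four lemmas. The first passes from (2) to the PCO network, the second gives stability, and the last two construct the dither. Since the list is finite, all parameters can be chosen for all its members at once.

**Lemma 1.** *Let $G$ be smooth on $\mathbb T$ with $G(0)=0$, and let $F=\varepsilon G$.*

*(a) Fix $T$. As $\varepsilon\to0$, the distance between the PCO state $\theta(t)$ and the solution of $X_G$ at time $\varepsilon t$ tends to zero, uniformly in $\varepsilon t\le T$ and in the common initial point.*

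*(b) Let $\Theta$ be jump-free. Suppose a positive definite quadratic form $\mathcal V(u)$ satisfies $\dot{\mathcal V}\le-c\mathcal V$ along $X_G$ on a small neighborhood $\{\mathcal V\le\mathcal V_0\}$, where $c>0$. Then, for small $\varepsilon$, $\Theta$ is locally exponentially stable for the PCO network and attracts this neighborhood.*

*Proof.* For small $\varepsilon$, the map $f$ is an increasing homeomorphism of $\mathbb R$ that fixes the integers. Jumps therefore never carry a phase to or across an integer.

No oscillator fires twice within time $1/2$. At the first such event, each neighbor would have fired at most once in between, so the phase gained would be at most $1/2+N\varepsilon\max|G|<1$.

Put $h=\sqrt\varepsilon$ and $m(\theta)=\max_{i\sim j}|G(\theta_i-\theta_j)|$. A time window $(t,t+1/h]$ contains $O(1/h)$ pulses, whose jumps total $O(h)$. Hence each oscillator fires $1/h+O(1)$ times in it.

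One pulse multiplies $m$ by at most $1+2\varepsilon\max|G'|$. Throughout the window, $\theta$ therefore stays within $O(h)\,m(\theta(t))$ of $\theta(t)$. Summing (1) over the window gives
$$\theta(t+1/h)=\theta(t)+hX_G(\theta(t))+O(h^2)\,m(\theta(t)). \tag{5}$$
This is an Euler scheme with local error $O(h^2)$, which proves (a).

Near a jump-free pattern, both $m$ and $|X_G|$ are $O(|u|)$. By (5), each window multiplies $\mathcal V$ by at most $1-ch+O(h^2)$. Within a window, $u$ changes by $O(h)|u|$. This proves (b). ∎

The next lemma gives a region of attraction that does not shrink with the notch. It is the reason for the asymmetry of $\beta_\nu$.

**Lemma 2.** *Suppose that the points of $R$ are more than $2w$ apart and that $J=0$ on $R^w$. Suppose also that, for a listed sink $\Theta$,*
$$\langle u,X_p(\Theta+u)\rangle\le-2c|u|^2\qquad(u\perp\mathbf 1,\ |u|\le w/2).$$
*Then, for all small $\nu$, the function (3) satisfies $\langle u,X_G(\Theta+u)\rangle\le-c|u|^2$ on the same set.*

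*Proof.* On this set $|d_e(u)|\le w$, so the dither contributes nothing. Write $g_e=g(d_e(\Theta))$ and $y_e=d_e(u)\operatorname{sgn}g_e$. Since $g$ and $\psi_\nu$ are odd,
$$\langle u,X_{\psi_\nu}(\Theta+u)\rangle=\sum_e|g_e|\,y_e\beta_\nu(y_e),\qquad \sum_e|g_e|\,y_e=\langle u,X_g(\Theta)\rangle=0.$$
It suffices to bound the first sum below by $-c|u|^2$.

*Case 1: every $y_e\le\nu/2$.* Then $y_e\beta_\nu(y_e)\ge y_e$ for every edge, so the sum is nonnegative.

*Case 2: some $y_e>\nu/2$.* Then $|u|^2>\nu^2/8$. Since $y\beta_\nu(y)\ge-\nu^3$ for all $y$, the sum is at least $-8\nu|u|^2\sum_e|g_e|$. This is at least $-c|u|^2$ for small $\nu$. ∎

For even $J$ we have
$$X_J=\sum_eJ(d_e)\,v_e,\qquad \operatorname{div}X_J=0, \tag{6}$$
and each summand is itself divergence-free. We use this through Liouville's formula. If a flow $\Phi^t$ has divergence bounded by $L$ in absolute value, then
$$\int\varphi\circ\Phi^t\,d\lambda\le e^{Lt}\int\varphi\,d\lambda\qquad(\varphi\ge0,\ t\ge0). \tag{7}$$

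**Lemma 3.** *Let $Y$ be a vector field on $\mathbb T^N$ whose components are trigonometric polynomials, and suppose $b=d_e(Y)\not\equiv0$. Fix $K,\tau>0$. For positive integers $\omega$ put*
$$Y^\omega=Y+K\cos(2\pi\omega d_e)\,v_e.$$
*The largest distance on $[0,\tau]$ between the solutions of $Y^\omega$ and $Y$, as a function of their common initial point, tends to zero in $L^1(\lambda)$ as $\omega\to\infty$.*

*Proof.* By Gronwall's inequality, it suffices to prove the same convergence for
$$\sup_{t\le\tau}\Big|\int_0^t\cos(2\pi\omega d_e)\,ds\Big|,$$
evaluated along solutions of $Y^\omega$. Along these solutions $\dot d_e=b$. For $\gamma>0$, split the integrand using
$$1=\dot d_e\,\frac{b}{b^2+\gamma}+\frac{\gamma}{b^2+\gamma}.$$

The speed $|Y^\omega|$ is bounded independently of $\omega$. Integration by parts therefore bounds the first contribution by $C_\gamma/\omega$.

Since $\operatorname{div}Y^\omega=\operatorname{div}Y$, inequality (7) bounds the $L^1$ norm of the second contribution by $C\int\gamma/(b^2+\gamma)\,d\lambda$, with $C$ independent of $\omega$ and $\gamma$. A nonzero trigonometric polynomial vanishes only on a null set, so this integral tends to zero with $\gamma$. Let first $\omega\to\infty$ and then $\gamma\to0$. ∎

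All edges must use the same response function, so we cannot assign a frequency to each edge. Instead we assign frequencies to short intervals of phase differences. At most times, distinct edges then use distinct frequencies.

**Lemma 4.** *Let $p\not\equiv0$ be an odd trigonometric polynomial, and let $w,T,A,\eta,\delta>0$. There is a smooth even $J$ vanishing on $R^w$ with the following property. On each listed graph, for all initial points outside a set of measure at most $\delta$, the solution of $X_{p+J}$ satisfies on $[0,T]$:*

*(a) it stays within $\eta$ of the solution of $X_p$;*

*(b) whenever $d_e\in R\setminus\{0\}$ and all other edge differences lie outside $R^{2w}$, we have $|\dot d_e|>A$.*

*Proof.* We choose an amplitude $K$, then an integer $n$, and then the frequencies. We require $1/(2n)$ to be smaller than $w$ and than every $\|r\|$ with $r\in R\setminus\{0\}$.

Divide $[0,1/2]$ into intervals $I_1,\dots,I_n$ of length $1/(2n)$. Call the index $a$ *active* if $I_a$ does not meet $R^w$. If $x\notin R^{2w}$, then $\|x\|$ lies in an active interval.

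Let $\chi_a$ be a smooth function with values in $[0,1]$, supported in the interior of $I_a$. Let it equal $1$ at the points of $I_a$ at least $n^{-2}$ from the endpoints. Define
$$J(x)=K\sum_{a\text{ active}}\chi_a(\|x\|)\cos(2\pi\omega_ax). \tag{8}$$
The frequencies are integers, chosen in increasing order of $a$ and subject to
$$\omega_a\ge n^2,\qquad \omega_a\ge2\pi K\omega_{a'}\quad(a'<a). \tag{9}$$

Let $\Phi^t$ be the flow of $X_{p+J}$. By (6), inequality (7) holds for $t\le T$ with the factor
$$\Lambda=\exp\big(T\max|\operatorname{div}X_p|\big),$$
which does not depend on $J$. Since $|J|\le K$, both $|X_p|$ and $|X_{p+J}|$ have a bound $V$ independent of $n$ and of the frequencies.

*Proof of (a).* Put $\tau=n^{-2}$. A *labeling* $\alpha$ assigns distinct active indices to some of the edges. It defines the field
$$Y_\alpha=X_p+K\sum_{e\text{ labeled}}\cos(2\pi\omega_{\alpha(e)}d_e)\,v_e.$$
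Let $E_\alpha(\theta)$ be the largest distance on $[0,\tau]$ between the solutions of $Y_\alpha$ and $X_p$ starting at $\theta$.

Suppose the largest label is $a$, on the edge $e$. Removing that term leaves a field $Y$ that involves only earlier frequencies. In $d_e(Y)$, the Fourier terms that depend on $d_e$ alone add up to $2p(d_e)$. Thus $d_e(Y)\not\equiv0$.

By Lemma 3, a large $\omega_a$ makes the effect of this removal as small as we wish. We impose this for each of the finitely many labelings with largest label $a$. Removing labels one at a time, we can therefore choose the frequencies successively so that (9) holds and
$$\sum_\alpha\int E_\alpha\,d\lambda\le n^{-3}. \tag{10}$$

Call $\theta$ *regular* if the numbers $\|d_e(\theta)\|$ lie in distinct intervals $I_a$, each at least $(1+2V)n^{-2}$ from the endpoints. Under $\lambda$, the differences on two distinct edges are independent and uniform. Hence the irregular points have measure $O(1/n)$. Here and in the rest of this part, implied constants may depend on $K$, but not on $n$ or the frequencies.

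Starting at a regular point, each $\|d_e\|$ remains for time $\tau$ in the part of its interval where the cutoff equals $1$. During that time the solution of $X_{p+J}$ is a solution of one $Y_\alpha$.

Define $E(\theta)$ like $E_\alpha(\theta)$, with $X_{p+J}$ in place of $Y_\alpha$. Then $E\le\sum_\alpha E_\alpha$ at regular points, and $E\le2V\tau$ everywhere. By (10),
$$\int E\,d\lambda=O(n^{-3}).$$

Let $\Phi_p^t$ be the flow of $X_p$, and let $L$ be a Lipschitz constant of $X_p$. Comparing the flows one time step at a time gives
$$\sup_{t\le T}\operatorname{dist}(\Phi^t\theta,\Phi_p^t\theta)\le e^{LT}\sum_{0\le k\le T/\tau}E(\Phi^{k\tau}\theta).$$
By (7), the integral of the right side is at most $e^{LT}\Lambda(Tn^2+1)\,O(n^{-3})=O(1/n)$. Markov's inequality shows that (a) fails on a set of measure $O(1/(n\eta))$.

*Proof of (b).* Fix $e=\{i,j\}$ and $r\in R\setminus\{0\}$. The graph is connected and has at least three vertices, so an endpoint of $e$ has a neighbor $k\notin e$. Since $R=-R$, we may take this endpoint to be $i$.

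Parametrize $W=\{\theta_i-\theta_j=r\}$ by the coordinates other than $\theta_j$. Let $S\subset W$ be the set where all other edge differences lie outside $R^{2w}$ and $|d_e(X_{p+J})|\le A$.

Fix all these coordinates except $\theta_k$, and put $x=\theta_i-\theta_k$. By (6), membership in $S$ implies
$$x\notin R^{2w},\qquad |J(x)-\iota J(x-r)-c_0|\le A'. \tag{11}$$
Here $A'=A+2N\max|p|$, the number $c_0$ does not depend on $x$, and $\iota$ is $1$ if $k\sim j$ and $0$ otherwise.

Cut the circle wherever $x$ or $x-r$ is a multiple of $1/(2n)$. This gives at most $4n$ arcs. Discard the points within $n^{-2}$ of a cut, which have measure at most $8/n$.

Discard also the arcs on which $\|x\|$ and $\|x-r\|$ lie in the same $I_a$. We have
$$\big|\|x\|-\|x-r\|\big|=\min\{\|r\|,\|2x-r\|\},$$
so these arcs lie in $\{\|2x-r\|\le1/(2n)\}$, a set of measure $1/n$.

Consider a remaining arc that meets the complement of $R^{2w}$. On it,
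$$J(x)-\iota J(x-r)=\pm K\cos(2\pi\omega_ax)+H(x),$$
where $H$ is zero or a cosine of amplitude $K$ with an earlier frequency. By (9), $H$ varies by at most $1$ over a period $1/\omega_a$. On each full period, (11) therefore confines $\cos(2\pi\omega_ax)$ to an interval of length $2(A'+1)/K$.

A cosine spends at most a fraction $\sqrt{\ell/2}$ of its period in an interval of length $\ell$. The incomplete periods, one per arc, have total length at most $4/n$. By Fubini's theorem, the measure of $S$ in $W$ is at most
$$\sqrt{(A'+1)/K}+13/n.$$

The initial points whose solutions meet $S$ by time $T$ form the image of $[0,T]\times S$ under $(t,\theta)\mapsto\Phi^{-t}\theta$. The Jacobian of this map has modulus
$$|\det D\Phi^{-t}(\theta)|\;|d_e(X_{p+J}(\theta))|\le\Lambda A.$$
So those points have measure at most
$$T\Lambda A\Big(\sqrt{(A'+1)/K}+13/n\Big). \tag{12}$$

There are finitely many pairs $(e,r)$, and $T,\Lambda,A,A'$ do not depend on $K$. Choose $K$ so that the square-root terms in (12) sum to at most $\delta/2$. Then choose $n$ so that the remaining terms and the exceptional set in (a) contribute at most $\delta/2$. ∎

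*Proof of Theorem 1.* Let $B$ be the basin of a listed sink $\Theta$ under $X_g$. We discard four sets of measure at most $\delta$, which suffices because $\delta$ is arbitrary.

*Step 1: making the flow linear near the sinks.* Choose $c,\rho>0$ such that $\langle u,X_g(\Theta+u)\rangle\le-3c|u|^2$ for $u\perp\mathbf 1$ and $|u|\le\rho$. Choose a compact $Q_0\subset B$ with $\lambda(B\setminus Q_0)<\delta$.

Call a smooth odd function $q$ *admissible* if $q=g$ on $R$ and its $C^1$ distance from $g$ is less than $\kappa$. For small $\kappa$, every admissible $q$ satisfies $X_q(\Theta)=0$ and
$$\langle u,X_q(\Theta+u)\rangle\le-2c|u|^2\qquad(u\perp\mathbf 1,\ |u|\le\rho). \tag{13}$$
After reducing $\kappa$, its flow also carries $Q_0$ into $\{D<\rho\}$, and hence to $\Theta$.

Fix an admissible $q$ that is affine near each point of $R$. It is obtained by blending $g$ with its tangent lines on small neighborhoods.

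*Step 2: locating the visits to $R$.* For almost every initial point, the solution of $X_q$ has two properties:

- Two distinct edge differences never lie in $R$ at the same time.
- No edge difference lies in $R$ at an integer time.

The first holds because the excluded states form finitely many tori of codimension two, whose orbits form a null set. The second excludes countably many hypersurfaces.

Consider such a solution starting in $Q_0$. It eventually obeys a linear equation with a symmetric matrix. From then on, each $d_e(\theta(t))-d_e(\Theta)$ is a finite sum of real exponentials. This sum is not identically zero, by the second property, so it has finitely many zeros. It also tends to zero. Consequently no edge difference lies in $R$ at large times.

We can therefore choose $T_0$ and a compact $Q\subset Q_0$ with $\lambda(Q_0\setminus Q)<\delta$ as follows. Every solution from $Q$ has the first property, and has no edge difference in $R$ for $t\ge T_0$.

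Using compactness, choose in turn the following numbers, valid for all solutions of $X_q$ from $Q$:

1. $w<\rho$, so that the points of $R$ are more than $2w$ apart and no two edge differences lie in $R^{3w}$ simultaneously during $[0,T_0]$;
2. $T\ge T_0$, so that $D<w/8$ at time $T$;
3. $\eta<w/16$, so that no edge difference lies in $R^{4\eta}$ during $[T_0,T]$.

*Step 3: adding the dither.* Choose an admissible trigonometric polynomial $p$ whose flow stays within $\eta$ of that of $q$ up to time $T$. To obtain it, approximate $q$ in $C^1$ by a Fejér mean and restore the values on $R$ with a small sine polynomial. By (13), $p\not\equiv0$.

Apply Lemma 4 with $A=2N\max|g|+1$, where $N$ is the largest size in the list, and discard its exceptional set. From every remaining point of $Q$, the solution $\theta(t)$ of $X_{p+J}$ stays within $2\eta$ of the solution of $X_q$ on $[0,T]$. In particular, $D(\theta(T))<w/4$.

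Suppose $d_e(\theta(t))\in R\setminus\{0\}$. The same edge difference of the solution of $X_q$ then lies in $R^{4\eta}$, so $t<T_0$. All its other edge differences therefore lie outside $R^{3w}$, and those of $\theta(t)$ lie outside $R^{2w}$. Lemma 4(b) gives $|\dot d_e|>A$. Thus every visit to $R\setminus\{0\}$ is a crossing at speed greater than $A$. By compactness there are finitely many crossings.

*Step 4: adding the notches.* Fix such a solution $\theta$, and let $\theta_\nu$ be the solution of $X_G$ with the same initial point. There is no notch at $0$, since $g(0)=0$.

Choose a short time interval around each crossing, and then a small $\zeta>0$, with these two properties:

- For $t$ in a crossing interval of $e$, the function $d_e(X_{p+J})$ has constant sign and modulus greater than $A$ within distance $\zeta$ of $\theta(t)$.
- Outside the intervals in which $e$ crosses $r\in R\setminus\{0\}$, we have $\|d_e(\theta(t))-r\|>3\zeta$.

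Let $\nu<\zeta$. As long as $\theta_\nu$ is within $\zeta$ of $\theta$, an edge can be in a notch only during a corresponding crossing interval. All notches together change $\dot d_e$ by at most $A-1$. In that interval, $d_e(\theta_\nu)$ is therefore monotone with speed at least $1$, and it spends time at most $2\nu$ in the notch.

The integral of $|X_{\psi_\nu}|$ along $\theta_\nu$ is thus $O(\nu)$. Gronwall's inequality gives $|\theta_\nu-\theta|=O(\nu)$. For small $\nu$ this is less than $\zeta$, so the estimate persists up to time $T$.

Hence $\theta_\nu(T)\to\theta(T)$ for every remaining initial point. Pointwise convergence implies convergence in measure. We can therefore fix $\nu$, small enough for Lemma 2, such that $D(\theta_\nu(T))<w/3$ outside a further set of measure at most $\delta$.

*Step 5: returning to pulses.* The function $G$ is now fixed and vanishes on $R$, so all listed patterns are jump-free. For small $\varepsilon$, the function $\varepsilon G$ is order-preserving.

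By Lemma 1(a), the PCO network reaches $\{D<w/2\}$ from every initial point not discarded. Lemma 2 applies by (13), and gives linear stability for $X_G$. Lemma 1(b), with $\mathcal V=|u|^2$, then gives exponential stability and convergence from this neighborhood. ∎

## IV. Dealing with networks of unknown size and topology

On a connected graph, consider the states in which no two neighbors have the same phase. Call the connected components of this set *cells*. There are finitely many. In an all-to-all network they correspond to the cyclic firing orders.

On each cell define
$$U(\theta)=-\sum_e\log|\sin\pi d_e(\theta)|.$$
A cell lifts to a convex subset of $\mathbb R^N$ in which every $d_e$ lies between two consecutive integers. By connectedness, this set is bounded modulo $\mathbf 1$ and the Hessian of $U$ is positive definite on $\mathbf 1^\perp$. Moreover, $U\to\infty$ at the boundary.

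So $U$ has a unique minimizing pattern in each cell, which we call its *balanced schedule*. It maximizes the product of the chord lengths between neighbors on the phase circle. In an all-to-all network it is the evenly spaced pattern, since $\sum_{k=1}^{N-1}\cot(\pi k/N)=0$.

**Theorem 2.** *For every $M\ge3$ and $\delta>0$ there is a smooth order-preserving $F$, arbitrarily small in $C^1$, with the following property. On every connected undirected graph with $3\le N\le M$ vertices, all balanced schedules are jump-free and locally exponentially stable. From independent uniform initial phases, the network converges with probability at least $1-\delta$ to the balanced schedule of its initial cell.*

*Proof.* The gradient flow of $U$ is (2) with the coupling function $\pi\cot\pi x$. It carries each cell to its balanced schedule.

Choose $U_0$ so large that, on each of the finitely many graphs, $\{U<U_0\}$ contains all balanced schedules and has measure at least $1-\delta/2$. Every term of $U$ is nonnegative, so $|\sin\pi d_e|>e^{-U_0}$ on this forward invariant set.

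We can therefore change $\pi\cot\pi x$ near $0$ into a smooth odd $g$ without changing the flow on that set. Apply Theorem 1 to the list of all graphs and balanced schedules, with tolerance $\delta/2$ divided by the length of the list. ∎

In particular, this one function achieves exact phase desynchronization, with probability at least $1-\delta$, in every all-to-all network of $3$ to $M$ oscillators. As in [1], the firing order of such a network never changes.

## V. Impossibility results

The limits of Theorems 1 and 2 already appear in all-to-all networks. Following [1], let $P=\sum_k|\Delta_k-1/N|$, where the $\Delta_k$ are the gaps between consecutive phases. Let $\sigma_N(F)$ be the measure of the set of initial phases from which $P\to0$.

**Theorem 3.** *Let $F$ be order-preserving, not necessarily continuous.*

*(a) If $\sigma_N(F)>0$ for some $N\ge3$, then $\sigma_2(F)\le1/N$ when $N$ is odd, and $\sigma_2(F)\le2/N$ when $N$ is even.*

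*(b) The inequality $\sigma_N(F)>0$ holds for only finitely many $N$.*

*Proof.* Take a solution of size $N$ with distinct phases and $P\to0$. Let $x_m$ be the $k$th smallest phase among the receivers of its $m$th pulse. The emitter is at phase $0$ on the circle, and order is preserved. Hence $x_m\to k/N$ and $f(x_m)\to k/N$.

If $y<y'<k/N$, then $f(y)<f(y')\le\lim f(x_m)=k/N$. The same argument works above $k/N$. Thus, for $1\le k<N$,
$$f\big((0,k/N)\big)\subset(0,k/N),\qquad f\big((k/N,1)\big)\subset(k/N,1). \tag{14}$$

(a) Let $r$ be the largest multiple of $1/N$ below $1/2$. With two oscillators, the receiver's phase at successive pulses evolves by $x\mapsto1-f(x)$. By (14), this map sends each of $(0,r)$ and $(1-r,1)$ into the other. Desynchronization therefore requires an initial circular distance of at least $r$. This has probability $1-2r$, which is the stated bound.

(b) Otherwise the points $k/N$ satisfying (14) are dense. None of them lies strictly between $x$ and $f(x)$, so $f(x)=x$ on $(0,1)$. Then $P$ is constant and every $\sigma_N(F)$ is zero, a contradiction. ∎

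So Theorem 2, and with it Theorem 1, fails if the two-node graph is admitted or the list is infinite. The next result shows that the exceptional set cannot be made null for designs of the type in Theorem 1.

**Theorem 4.** *Let $G$ be smooth on $\mathbb T$ and vanish at all multiples of $1/5$. Suppose the evenly spaced pattern of five oscillators is linearly stable for $X_G$, meaning that its four nontrivial eigenvalues have negative real parts. Then $\sigma_3(\varepsilon G)<1$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $\ell_k=-G'(k/5)$, with indices modulo $5$. Write $\ell_{\pm1}=s_1\pm a_1$ and $\ell_{\pm2}=s_2\pm a_2$.

The real parts of the five-oscillator eigenvalues are $-\sum_k\ell_k(1-\cos(2\pi km/5))$. With $\mu=(3+\sqrt5)/2$, stability means
$$s_1+\mu s_2>0,\qquad \mu s_1+s_2>0. \tag{15}$$

The three-oscillator patterns $(0,1/5,2/5)$ and $(0,2/5,4/5)$ are jump-free. The negatives of their Jacobians have traces $4s_1+2s_2$ and $2s_1+4s_2$. Both are positive combinations of the expressions in (15), so both are positive.

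The product of the two nontrivial eigenvalues is the sum of the principal $2\times2$ minors. For the first pattern it is
$$\begin{aligned}\Pi_1&=\ell_1^2+\ell_1\ell_{-1}+\ell_{-1}^2+2(\ell_1\ell_{-2}+\ell_{-1}\ell_2)+\ell_1\ell_2+\ell_{-1}\ell_{-2}\\&=3s_1^2+6s_1s_2+a_1^2-2a_1a_2.\end{aligned}$$
Replacing $\ell_k$ by $\ell_{2k}$ gives the product for the second pattern,
$$\Pi_2=3s_2^2+6s_1s_2+a_2^2+2a_1a_2.$$

This replacement preserves (15), exchanges $s_1$ with $s_2$, and exchanges $\Pi_1$ with $\Pi_2$. We may therefore assume $s_1\ge s_2$, and then $s_1>0$. Using $\mu^2=3\mu-1$ and (15),
$$\mu\Pi_1+\Pi_2=\frac3\mu(s_1+\mu s_2)(\mu^2s_1+s_2)+\big((\mu-1)a_1-a_2\big)^2>0.$$

Hence one of the two products is positive, and that pattern is linearly stable. It has a local quadratic Lyapunov function. By Lemma 1(b), it attracts an open set of initial phases of the PCO network. Since it is not evenly spaced, $\sigma_3(\varepsilon G)<1$. ∎

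## VI. Conclusions

For finitely many sinks of a smooth odd coupling function, on connected undirected graphs with at least three nodes, persistent phase jumps can be removed at an arbitrarily small cost in basin measure. The response function remains smooth, weak and order-preserving. Exact jump-free scheduling with high probability therefore needs only an upper bound on the size of such a network.

The guarantee is weaker than that of [1] in one respect: it excludes a small set of initial phases. Theorem 4 shows that some loss is unavoidable for linearly stable designs in the weak-coupling limit that serve both three and five oscillators. We have not determined whether stronger order-preserving coupling can make the exceptional set null, or whether the oddness of $g$ can be dropped. The frequencies in (8) come from a limiting argument, so an efficient version of the construction also remains open.
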